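# Topological Degree and Quadratic Programs for the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Cottle, Pang and Venkateswaran showed that the Karush-Kuhn-Tucker (KKT) points of the natural quadratic program solve the linear complementarity problem $(q,M)$ for every $q$ exactly when $M$ is row sufficient. They raised the possibility of other analytic methods for classes such as the copositive-plus matrices. We consider all quadratic programs, with any number of auxiliary variables, in which the normalized vector $q$ enters the linear term and the right-hand side affinely. Their KKT points can be made arbitrarily accurate solutions, uniformly over feasible $q$, if and only if a finitely computable integer $d(M)$ equals one. In that case a single program with a penalty parameter suffices, and for each $q$ all its KKT points are exact solutions once the parameter is large. Every copositive-plus matrix qualifies, and a $\mathbf Q$-matrix qualifies exactly when it is an $\mathbf R_0$-matrix of degree $\pm1$. We also show that every nondegenerate matrix of nonzero degree has a quadratic program whose local minimizers are exact solutions for all $q$. No polynomial bound on the size of these programs is claimed.

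## 1. Introduction.

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) $(q,M)$ asks for a vector $z$ with

$$z\ge 0,\qquad q+Mz\ge 0,\qquad z^T(q+Mz)=0 .$$

Let $F(q,M)$ be the set defined by the two inequalities, and let $S(q,M)$ be the solution set.

One way to obtain a solution is to minimize a function and examine the optimality conditions. Cottle, Pang and Venkateswaran [3] determined when this works for the program

$$\text{minimize } z^T(q+Mz)\quad\text{subject to } z\in F(q,M). \tag{1}$$

Its KKT points solve $(q,M)$ for all $q$ if and only if $M$ is row sufficient. They observed that Lemke's copositive-plus matrices [11] need not be row sufficient, although their feasible problems are solvable, and they speculated that other analytic methods might be found.

Other formulations are known for particular classes. Examples are Mangasarian's linear programs [13] and the Fischer-Burmeister merit function, whose stationary points are solutions when $M\in\mathbf P_0$ [6]. Recent work on sufficient matrices concentrates on running times [5], [12]. In these studies the formulation is chosen first. We instead fix the matrix and ask: *For which $M$ is there any quadratic program, of whatever size, whose KKT points solve the LCP?*

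Theorem 7 answers this question when the error must be uniformly as small as we please. The criterion is $d(M)=1$, where $d(M)$ is a greatest common divisor of Brouwer degrees read off from the complementary cones. It refines the usual degree of an $\mathbf R_0$-matrix [2], [10]. If $d(M)=1$, one program with a penalty parameter $\rho$ has error $O(1/\rho)$ at every KKT point, and error zero beyond a threshold that depends on $q$. This covers all copositive-plus matrices. If $d(M)\ne1$, there is a positive error which no program can improve upon. The main step, Theorem 5, converts a family of Brouwer fixed point problems into a family of minimization problems.

A second question follows: *Does the obstruction remain if only local minimizers must be solutions?* Theorem 9 shows that it disappears for nondegenerate matrices of nonzero degree. That result needs neither an error nor a penalty parameter.

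We use the standard properties of the Brouwer degree. We also use Hopf's theorem that a self-map of a sphere of degree one is homotopic to the identity [15], and Hoffman's theorem [9] that a polyhedron depends Lipschitz continuously on its right-hand side as long as it is nonempty. Throughout, $\|\cdot\|$ is the maximum norm, $e$ is the vector of ones, and $x=x^+-x^-$ is the decomposition into positive and negative parts.

## 2. The Admissible Programs.

The problem $(q,M)$ is feasible exactly when $q$ lies in the cone $K=\operatorname{pos}(I,-M)$. The LCP is positively homogeneous, so we may restrict $q$ to $K_1=\{q\in K:\|q\|\le1\}$. For $z\in F(q,M)$, put

$$r(q,z)=\sum_i\min\{z_i,(q+Mz)_i\}.$$

This residual vanishes exactly on $S(q,M)$.

**Definition.** A *program for $M$* is a quadratic program

$$\text{minimize } \tfrac12u^TQu+(c+Cq)^Tu\quad\text{subject to } Au\ge b+Bq, \tag{2}$$

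where $Q,A,B,C,b,c$ do not depend on $q$ and $z$ is a subvector of $u$. For every $q\in K_1$ it must have an optimal solution, and its constraints must imply $z\in F(q,M)$. It has *tolerance* $\varepsilon$ if $r(q,z)\le\varepsilon$ at every KKT point, for every $q\in K_1$.

Thus (1) is a program for $M$, and it has tolerance zero exactly when $M$ is row sufficient. The first lemma lets us work with bounded feasible sets.

**Lemma 1.** Let (2) be a program for $M$, and let $D\subset K_1$ be a polytope. For all large $R$ and all $q\in D$, the program obtained by adding the constraint $\|u\|\le R$ is feasible, and its KKT points are KKT points of (2).

**Proof.** Feasibility follows by taking convex combinations of feasible points at the vertices of $D$.

Let $\lambda$ be the sum of the multipliers of the new constraints. Suppose that $\lambda>0$ occurs for arbitrarily large $R$. Prescribe a set of constraints to be active and set the other multipliers to zero. The KKT conditions, with $q\in D$, then define a polyhedron in $q,R,u$ and the multipliers. One of these finitely many polyhedra is unbounded in $R$ and contains a point with $\lambda=\lambda_0>0$.

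From that point there is a ray in the polyhedron along which $R$ increases at unit rate. Along it $q$ is constant, since $D$ is bounded, and no multiplier decreases. By the KKT equation, the derivative of the objective along the ray is $-\lambda\le-\lambda_0$. Hence (2) is unbounded below, a contradiction. ■

**Definition.** A *ramp function* is a quadratic polynomial plus a finite sum $\sum_j(\ell_j^+)^2$, where the $\ell_j$ are affine.

Minimizing a ramp function over a polytope is a quadratic program: replace $(\ell_j^+)^2$ by $s_j^2$ and impose $s_j\ge\ell_j$. The KKT conditions force $s_j=\ell_j^+$, with multiplier $2\ell_j^+$. The remaining conditions are then the KKT conditions of the ramp function.

The next lemma is a standard fact about ridge approximation; see [17].

**Lemma 2.** The gradient of a smooth function on $R^m$ can be approximated uniformly on any compact set by gradients of ramp functions.

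**Proof.** Polynomials are dense in the $C^1$ norm on a cube. Every polynomial is a finite sum of univariate polynomials in linear forms. On an interval, the derivative of a univariate polynomial is a uniform limit of linear combinations of functions $(t-t_j)^+$. Integration gives terms $\pm(\ell^+)^2$, and $-(\ell^+)^2=((-\ell)^+)^2-\ell^2$. ■

## 3. Sheets and Their Degrees.

Define
$$f(x)=x^+-Mx^- .$$
Then $f(x)=q$ exactly when $z=x^-$ solves $(q,M)$ with $q+Mz=x^+$. Let $O_\alpha$ be the closed orthant where $x_i\le0$ for $i\in\alpha$ and $x_i\ge0$ otherwise. On $O_\alpha$ the map $f$ is linear with determinant $\det M_{\alpha\alpha}$, and $f(O_\alpha)$ is a complementary cone.

Call $q$ *generic* if it avoids the images of the coordinate hyperplanes and of the orthants on which $f$ is singular. Almost every $q$ is generic.

**Definition.** Let $U$ be the interior of $K$. A *sheet* is a connected component of $f^{-1}(U)$. A sheet $N$ is *proper* if, on each orthant meeting $N$, the map $f$ vanishes only at the origin.

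Each set $O_\alpha\cap f^{-1}(U)$ is convex, so there are finitely many sheets. They are open and invariant under positive scaling. An improper sheet contains a ray on which $f$ is constant.

On a proper sheet, $\|x\|$ is bounded by a constant times $\|f(x)\|$. Hence $f:N\to U$ is a proper map and has a degree. For every generic $q\in U$,

$$\deg N=\sum_{x\in N,\ f(x)=q}\operatorname{sgn}\det f'(x).$$

**Definition.** The number $d(M)$ is the greatest common divisor of the degrees of the proper sheets. It is zero if there is no proper sheet of nonzero degree.

Finitely many linear programs and determinants determine $d(M)$. If $K=R^n$, the only sheet is $R^n$. It is proper exactly when $S(0,M)=\{0\}$, that is, when $M\in\mathbf R_0$. Its degree is then the usual $\deg M$, so $d(M)=|\deg M|$.

Recall that $M$ is *copositive-plus* if $x^TMx\ge0$ for all $x\ge 0$, with equality only when $(M+M^T)x=0$.

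**Lemma 3.** If $M$ is copositive-plus, then $d(M)=1$.

**Proof.** We use the classical boundedness argument. Fix $q\in U$ and let $M_t=(1-t)M+tI$ for $0\le t\le1$. Suppose the solutions of the problems $(q,M_t)$ are unbounded. Each satisfies $q^Tz=-z^TM_tz\le0$. Normalizing and passing to a limit gives some $t$ and some $0\ne x\ge0$ with

$$M_tx\ge0,\qquad x^TM_tx=0,\qquad q^Tx\le0 .$$

It follows that $t=0$ and $M^Tx=-Mx\le0$. The linear form $x^T$ is therefore nonnegative on $K$ and positive on $U$. This contradicts $q^Tx\le0$.

Consequently every sheet is proper. By homotopy to the identity, the degrees of the sheets sum to one. ■

Let $Y=[-1,1]^k$. Call a vector field $V$ on $Y$ *outward* if $y_iV_i(y)>0$ whenever $|y_i|=1$. A continuous outward field has degree one, and hence a zero.

**Lemma 4.** Suppose $d(M)=1$. Let $D\subset U$ be a polytope with nonempty interior, and let $k=n+2$. There are continuous maps $V:D\times Y\to R^k$ and $\zeta_0:Y\to R^n$ such that each $V(q,\cdot)$ is outward and

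$$V(q,y)=0\implies f(\zeta_0(y))=q .$$

**Proof.** Choose integers $m_N$ for the proper sheets with $\sum m_N\deg N=1$, and put $m_N=0$ for the improper ones. The sets $N\cap f^{-1}(D)$ are closed and disjoint. For $x$ in such a set and $\omega\in\mathbb C$, define

$$\chi(x,\omega)=\begin{cases}\omega^{m_N}&m_N>0,\\ 1&m_N=0,\\ \bar\omega^{\,|m_N|}&m_N<0 .\end{cases}$$

Extend $\chi$ continuously to $R^n\times\mathbb C=R^k$, and put $W(q,x,\omega)=(f(x)-q,\chi(x,\omega))$.

For $q\in D$, a zero of $W(q,\cdot)$ has $\omega=0$ and $x$ on a proper sheet. All these zeros therefore lie in the interior of one cube $RY$. At a generic $q^0\in\operatorname{int}D$, a zero on $N$ has index $m_N\operatorname{sgn}\det f'(x)$. Thus $W(q^0,\cdot)$ has degree one on $RY$.

On the boundary of $RY$, first move $q$ linearly to $q^0$ and then apply Hopf's theorem. This gives a jointly continuous, nowhere zero homotopy $h_s(q,y)$, $0\le s\le 1$, from $W(q,y)$ to $y$. Extend $W$ from $RY$ to $2RY$ by assigning the value $h_s(q,y)$ at $(1+s)y$. The extension is outward and has no new zeros. Rescale $2RY$ to $Y$, and let $\zeta_0$ recover the coordinate $x$. ■

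## 4. From Fixed Points to Stationary Points.

The field in Lemma 4 need not be a gradient. We replace it by the gradient of a rapidly oscillating function. The oscillation creates many new stationary points, but we can arrange that each of them carries an acceptable answer.

Oscillation is a familiar device in differential topology; compare the wrinkling method [4]. Making unavoidable stationary points encode valid answers also occurs in the complexity-theoretic construction of [7]. Here the answer must depend continuously on both the point and the data.

Call a point *$\eta$-stationary* if it satisfies the KKT conditions after a vector of norm at most $\eta$ is added to the gradient.

**Theorem 5.** Let $P\subset R^l$ be compact, and let $\mathcal O$ be relatively open in $P\times R^n$. Let $V:P\times Y\to R^k$ and $\zeta_0:Y\to R^n$ be continuous. Suppose each $V(p,\cdot)$ is outward and

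$$V(p,y)=0\implies(p,\zeta_0(y))\in\mathcal O .$$

Then there are $\gamma>0$ and smooth maps $\psi:R^l\times R^k\to R$ and $\zeta:R^l\times R^k\to R^n$ with the following property. If $p\in P$ and $y$ is $\frac12$-stationary for $\psi(p,\cdot)$ on $Y$, then

$$\|x-\zeta(p,y)\|\le\gamma\implies(p,x)\in\mathcal O. \tag{3}$$

**Proof.** Multiply $V$ by a large constant and approximate it by a polynomial map. By compactness we may assume

$$\|V(p,y)\|\le3\implies(p,\zeta_0(y))\in\mathcal O,\qquad |y_i|=1\implies y_iV_i(p,y)>3. \tag{4}$$

Each $V(p,\cdot)$ has a zero, so the relatively open sets $\{p:(p,x)\in\mathcal O\}$ cover $P$. Choose points $x^1,\dots,x^m$ and smooth functions $t_j\ge0$ on $R^l$ such that, for $p\in P$,

$$\sum_jt_j(p)=1,\qquad t_j(p)>0\implies(p,x^j)\in\mathcal O .$$

Take disjoint closed arcs $J_0,\dots,J_m$ of the circle $R/\mathbb Z$, none containing $0$. Let $\beta_j\ge0$ be smooth, with support in $J_j$ and integral one. Since $1-\beta_j$ has mean zero, it has a periodic antiderivative $h_j$. For $s=1,2$, let $\kappa_s:R\to[0,1]$ be smooth, with $\kappa_s(v)=0$ for $|v|\le s$ and $\kappa_s(v)=1$ for $|v|\ge s+1$. Define

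$$H(p,v,\theta)=v\Big[(1-\kappa_2(v))h_0(\theta)+\kappa_2(v)\sum_{j=1}^mt_j(p)h_j(\theta)\Big],$$

$$\psi(p,y)=\frac1\nu\sum_{i=1}^kH\big(p,V_i(p,y),\nu y_i\big),$$

where $\nu$ is a positive integer. By periodicity, $\partial H/\partial v$ is bounded at the arguments that occur, independently of $\nu$. For large $\nu$, therefore, $\partial\psi/\partial y_i$ differs on $P\times Y$ by less than $\frac12$ from

$$V_i\Big[1-(1-\kappa_2(V_i))\beta_0(\nu y_i)-\kappa_2(V_i)\sum_{j=1}^mt_j(p)\beta_j(\nu y_i)\Big]. \tag{5}$$

Fix such a $\nu$, and let $y$ be $\frac12$-stationary. If $|y_i|=1$, then $\nu y_i$ is an integer and (5) equals $V_i$. This contradicts stationarity, by (4). Hence $y$ is interior, and (5) has absolute value less than one for every $i$. For each $i$, at least one of the following must hold:

(i) $|V_i|<1$;

(ii) $|V_i|<3$ and $\nu y_i\in J_0$;

(iii) $|V_i|>2$ and $\nu y_i\in J_j$ for some $j\ge1$ with $t_j(p)>0$.

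For $j\ge1$, let $\pi_j$ be a continuous function on the circle, equal to one on $J_j$ and zero on the other arcs. Starting from $\zeta_0$, define continuous maps

$$\zeta_i=\zeta_{i-1}+\kappa_1(V_i)\sum_{j=1}^m\pi_j(\nu y_i)\,(x^j-\zeta_{i-1}),\qquad i=1,\dots,k .$$

In cases (i) and (ii) we have $\zeta_i=\zeta_{i-1}$. In case (iii) we have $\zeta_i=x^j$. If (iii) occurs for some $i$, then $\zeta_k$ equals a point $x^j$ with $t_j(p)>0$. Otherwise $\zeta_k=\zeta_0(y)$ and $\|V\|<3$. In both events $(p,\zeta_k)\in\mathcal O$.

The $\frac12$-stationary pairs $(p,y)$ form a compact set. Thus, for some $\gamma>0$, (3) holds with $\zeta_k$ in place of $\zeta$ and $2\gamma$ in place of $\gamma$. Let $\zeta$ be a polynomial map within $\gamma$ of $\zeta_k$ on $P\times Y$. ■

Before returning to the LCP, we record a general consequence.

**Corollary 6.** Let $X$ be a polytope, $P\subset R^l$ compact, $\Phi:P\times X\to X$ continuous, and $\varepsilon>0$. There is a quadratic program of the form (2), with parameter $p$ in place of $q$ and with $x\in X$ among its variables, which has an optimal solution for every $p\in P$ and satisfies $\|x-\Phi(p,x)\|<\varepsilon$ at every KKT point.

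**Proof.** After scaling, assume $X\subset\operatorname{int}Y$. Let $\Pi$ be the Euclidean projection onto $X$. Apply Theorem 5 with $V=y-\Phi(p,\Pi y)$, $\zeta_0(y)=y$ and

$$\mathcal O=\{(p,x):\|\Pi x-\Phi(p,\Pi x)\|<\varepsilon\}.$$

Choose $\delta>0$ so that the $y$-gradient of $\frac\delta2\|x-\zeta\|_2^2$ has norm at most $\frac14$ on $P\times Y\times X$. Approximate $\psi+\frac\delta2\|x-\zeta\|_2^2$ there by a ramp function, with gradient error at most $\min\{\frac14,\delta\gamma\}$. Minimize this function over $(y,x)\in Y\times X$. At a KKT point, $y$ is $\frac12$-stationary for $\psi$, and $x=\Pi x'$ for some $x'$ within $\gamma$ of $\zeta(p,y)$. Now use (3). ■

## 5. The Role of the Degree.

The size of the program in Corollary 6 depends on $\varepsilon$. For the LCP we can remove this dependence and obtain exact solutions.

Call a cone generated by a subset of the columns of $(I,-M)$ a *column cone*. Let $\Delta(q)>0$ be the least distance from $q$ to a column cone not containing it, with $\Delta(q)=\infty$ if there is none.

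**Theorem 7.** For $M\in R^{n\times n}$, the following statements are equivalent.

(a) $d(M)=1$.

(b) For every $\varepsilon>0$, some program for $M$ has tolerance $\varepsilon$.

(c) There are fixed data $Q,A,B,C,b,c$ and a constant $c_0$ such that, for every $\rho>0$,

$$\text{minimize } \tfrac12u^TQu+(c+\rho Cq)^Tu\quad\text{subject to } Au\ge b+Bq$$

is a program for $M$ with tolerance $c_0/\rho$. Moreover, if $q\in K_1$ and $\rho>c_0/\Delta(q)$, then $z\in S(q,M)$ at every KKT point.

**Proof.** The implication (c) $\Rightarrow$ (b) is immediate.

**(a) $\Rightarrow$ (c).** The program has three parts. A variable $p$ locates $q$ among the column cones, Theorem 5 selects complementary columns, and a linear program computes $z$.

*Step 1: locating $q$.* Choose nonzero vectors $g_1,\dots,g_s$ such that every column cone, including $K$, is an intersection of half-spaces $\{v:\pm g_j^Tv\ge0\}$. Let $Z=\sum_j[-g_j,g_j]$, and let $\operatorname{nor}(p)$ be the normal cone of this polytope at $p$.

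Write $p=\sum\lambda_jg_j$ with $|\lambda_j|\le1$. Then $v\in\operatorname{nor}(p)$ exactly when $\lambda_jg_j^Tv=|g_j^Tv|$ for all $j$. In particular, no form $g_j^T$ takes both signs on $\operatorname{nor}(p)$. Put

$$P=\{p\in Z:\operatorname{nor}(p)\cap U\ne\emptyset\}.$$

This is a union of faces of $Z$, so it is compact. For $p\in P$, let

$$T(p)=\{v:(g_j^Tv)(g_j^Tv')>0\text{ whenever }v'\in\operatorname{nor}(p)\text{ and }g_j^Tv'\ne0\}.$$

The set $T(p)$ is open and convex, and it contains the relative interior of $\operatorname{nor}(p)$. It lies in $U$, because $U$ is defined by strict inequalities $\pm g_j^Tv>0$ that hold at some point of $\operatorname{nor}(p)$. Any inequality $\pm g_j^Tv\ge0$ that fails somewhere on $\operatorname{nor}(p)$ fails throughout $T(p)$. Consequently,

$$\text{a column cone that meets }T(p)\text{ contains }\operatorname{nor}(p). \tag{6}$$

For $p'$ near $p$ we have $\operatorname{nor}(p')\subset\operatorname{nor}(p)$, and hence $T(p')\supset T(p)$. It follows that

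$$\mathcal O=\{(p,x)\in P\times R^n:f(x)\in T(p)\}$$

is relatively open. A partition of unity also gives a continuous selection $v(p)\in T(p)$.

Apply Lemma 4 on a polytope in $U$ whose interior contains $v(P)$. Then apply Theorem 5 to the field $V(v(p),y)$ and the set $\mathcal O$. We obtain $\psi,\zeta$ and $\gamma$.

*Step 2: the program.* Let $\Gamma$ bound all basic solutions of $w-Mz=q$ for $\|q\|\le1$. On the polytope $X=Z\times Y\times[0,1]^n$, with variables $(p,y,a)$, make these choices in order:

- $\delta>0$ such that $\|\delta\nabla_y(a^T\zeta)\|\le\frac14$;
- a ramp function $G$ whose gradient is within $\min\{\frac14,\delta\gamma/3\}$ of that of $\psi-\delta a^T\zeta$;
- $\sigma>\max_X\|\nabla_pG\|$, and $\theta=\delta\gamma/(3\Gamma)$.

Consider the problem

$$\begin{aligned}&\text{minimize}&&G(p,y,a)-(\rho q+\sigma e)^Tp+\theta\,[a^Tz+(e-a)^Tw]\\ &\text{subject to}&&(p,y,a)\in X,\quad w-Mz=q,\quad 0\le z,w\le\Gamma e .\end{aligned} \tag{7}$$

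The expression in brackets is Mangasarian's bilinear objective [14]. After slack variables are introduced for $G$, problem (7) has the form required in (c). It has an optimal solution for every $q\in K_1$.

*Step 3: its KKT points.* Take any KKT point of (7). The condition for $p$ says

$$q':=q+(\sigma e-\nabla_pG)/\rho\in\operatorname{nor}(p).$$

Every entry of $q'-q$ lies in $(0,2\sigma/\rho)$. Since $K$ contains the nonnegative orthant, $q'\in U$. Hence $p\in P$.

The condition for $y$ makes $y$ a $\frac12$-stationary point of $\psi(p,\cdot)$. Obtain $x$ from $\zeta(p,y)$ by replacing every entry of absolute value at most $\gamma$ by zero. By (3), $f(x)\in T(p)$. The column cone

$$\mathcal C=\operatorname{pos}\big(\{I_{\cdot i}:x_i>0\}\cup\{-M_{\cdot i}:x_i<0\}\big)$$

contains $f(x)$. By (6), it contains $q'$.

The derivative of the objective in $a_i$ is within $2\delta\gamma/3$ of $-\delta\zeta_i(p,y)$, where the subscript now denotes a component. Therefore

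$$x_i>0\implies a_i=1,\qquad x_i<0\implies a_i=0. \tag{8}$$

For this $a$ and for $v\in K$, let

$$h(v)=\min\{a^T\tilde z+(e-a)^T\tilde w:\tilde w-M\tilde z=v,\ \tilde z,\tilde w\ge0\}.$$

By (8), $h$ vanishes on $\mathcal C$. By Hoffman's theorem, $h$ has a Lipschitz constant $L$ that depends only on $M$. The minimum defining $h(q)$ is attained at a basic solution, so the bounds $\Gamma$ do not change its value. The KKT conditions for $(z,w)$ thus give

$$r(q,z)\le a^Tz+(e-a)^Tw=h(q)\le L\|q-q'\|\le2L\sigma/\rho .$$

If $2\sigma/\rho<\Delta(q)$, then $q'\in\mathcal C$ forces $q\in\mathcal C$, and $r(q,z)=0$. Statement (c) follows with $c_0=2\sigma\max\{1,L\}$.

**(b) $\Rightarrow$ (a).** We first choose a tolerance that depends only on $M$.

Fix a generic $q^0\in U$. In each sheet $N$, take a nonempty compact connected set containing the finite set $N\cap f^{-1}(q^0)$. If $N$ is improper, join this set by a path in $N$ to a ray in $N$ on which $f$ is constant. Call the resulting connected set $L_N$.

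The set $E=\{q^0\}\cup\bigcup_Nf(L_N)$ is compact in $U$. Choose a polytope $D\subset U$ with $E\subset\operatorname{int}D$. After scaling all these sets, we may assume $D\subset K_1$. Let $\eta$ be the distance from $E$ to $\partial D$, and choose $\varepsilon>0$ with $\|M-I\|\varepsilon<\eta$.

Take a program of tolerance $\varepsilon$, with objective $\phi$, and bound it by $R$ as in Lemma 1. Let $\Pi(q,u)$ be the Euclidean projection of $u-\nabla_u\phi$ onto the bounded feasible set. By Hoffman's theorem, $\Pi$ is continuous for $q\in D$. Its fixed points in $u$ are KKT points of the original program.

Put $\xi(q,u)=(q+Mz)-z$. A direct calculation gives

$$f(\xi)=q+(M-I)\min\{z,q+Mz\}.$$

Therefore

$$u=\Pi(q,u)\implies\|f(\xi)-q\|<\eta. \tag{9}$$

All degrees below are taken at zero, for maps of $(q,u)$ on $\Omega=\operatorname{int}D\times\{u:\|u\|<R+1\}$. For $x\in L_N$, define

$$\mu(x)=\deg(\xi-x,\ u-\Pi).$$

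By (9), this map has no zero on $\partial\Omega$. Hence $\mu$ has a constant value $m_N$ on $L_N$. If $N$ is improper, then $L_N$ is unbounded while $\xi$ is bounded on $\overline\Omega$, so $m_N=0$.

Straight-line homotopies give

$$1=\deg(q-q^0,\ u)=\deg(q-q^0,\ u-\Pi)=\deg(f(\xi)-q^0,\ u-\Pi).$$

The first homotopy has no boundary zero because $\|\Pi\|\le R$. The second has none because of (9).

The zeros of the last map split into finitely many compact sets according to the value $x\in f^{-1}(q^0)$ of $\xi$. Near each of these sets, $f(\xi)-q^0=f'(x)(\xi-x)$. Additivity and excision now yield

$$1=\sum_{f(x)=q^0}\operatorname{sgn}\det f'(x)\,\mu(x)=\sum_{N\text{ proper}}m_N\deg N .$$

Thus $d(M)=1$. ■

Recall that $M$ is a $\mathbf Q$-matrix if $(q,M)$ is solvable for every $q$.

**Corollary 8.** Every copositive-plus matrix has a program as in Theorem 7(c). A $\mathbf Q$-matrix has one if and only if it belongs to $\mathbf R_0$ and has degree $\pm1$.

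**Proof.** Use Lemma 3 and the description of $d(M)$ when $K=R^n$. ■

**Example.** Consider Murty's matrix [16]

$$M=\begin{bmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{bmatrix}.$$

Its principal minors are nonzero, so $M\in\mathbf R_0$. For $q=e$, the solutions are $z=0$, of index $1$, and the three unit vectors, each of index $-1$. Hence $\deg M=-2$, and $(q,M)$ is solvable for every $q$. Nevertheless, there is an $\varepsilon>0$ such that no program for $M$, however large, has tolerance $\varepsilon$.

**Remarks.**

1. If $M$ is rational, the $g_j$ can be taken integral. For a nonzero integer vector $\bar q$ we then have $\Delta(\bar q/\|\bar q\|)\ge1/(\|\bar q\|\max_j\|g_j\|_1)$. A penalty proportional to $\|\bar q\|$ therefore makes every KKT point exact.

2. The exactness threshold depends on $q$. Theorem 7 shows that $d(M)=1$ is necessary for tolerance zero, but it does not characterize the matrices admitting tolerance zero. Nor does it assert that every solution arises from a KKT point.

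3. The construction uses degree theory and a finite list of precomputed solutions. It determines when a formulation exists, but it gives neither an independent existence proof nor an efficient algorithm. An efficient construction should not be expected in general: bimatrix games are PPAD-hard [1], whereas finding a KKT point of a bounded quadratic program lies in the subclass CLS [7], [8].

## 6. Local Minimizers in a Special Case.

A matrix is *nondegenerate* if its principal minors are nonzero. The next theorem applies to the preceding example. It shows that the inaccurate KKT points required there need not include any local minimizer.

**Theorem 9.** Let $M$ be nondegenerate with $\deg M\ne0$. There is a quadratic program of the form (2), with $z$ among its variables, such that for every $q\in R^n$ it has an optimal solution and all its local minimizers satisfy $z\in S(q,M)$.

**Proof.** *Step 1: essential branches.* The hyperplanes $g_j^Tv=0$ of Section 5 divide $R^n$ into a fan of pointed closed cones of all dimensions, which we call cells. Every complementary cone is a union of cells. A *branch* over a cell $\tau$ is the restriction to $\tau$ of the inverse of $f|_{O_\alpha}$, where $\tau\subset f(O_\alpha)$. For $q$ in the relative interior $\operatorname{ri}\tau$, the branches give all of $f^{-1}(q)$.

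A coordinate of a branch does not change sign on $\tau$. If it vanishes at a point of $\operatorname{ri}\tau$, it therefore vanishes identically. Since $f$ is injective on each orthant, two branches that meet over $\operatorname{ri}\tau$ coincide. The local index of $f$ is consequently constant along each branch over $\operatorname{ri}\tau$. Call the branch *essential* if this index is nonzero. The branch over $\{0\}$ is essential, since its index is $\deg M$.

Every essential branch $s$ over $\tau$ extends to an essential branch over any cell $\sigma\supsetneq\tau$. To see this, move a point $q\in\operatorname{ri}\tau$ slightly into $\operatorname{ri}\sigma$. The preimages near $s(q)$ lie on the branches extending $s$, and their indices sum to the index of $s$. Fix one essential extension for each such pair $(s,\sigma)$.

*Step 2: selecting cells.* Choose $b_\tau\in\operatorname{ri}\tau$ for each nonzero cell. The barycentric subdivision expresses every $q$ uniquely as $\sum_\tau\lambda_\tau(q)b_\tau$, with nonnegative coefficients supported on a chain of cells. The $\lambda_\tau$ are continuous and piecewise linear. The largest cell with a positive coefficient contains $q$ in its relative interior.

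For each nonmaximal cell $\tau$, introduce variables $x_{\tau\sigma}\ge0$ for $\sigma\supsetneq\tau$, and the function

$$E_\tau=\Big(\sum_\sigma x_{\tau\sigma}\Big)^2-\tfrac12\sum_\sigma x_{\tau\sigma}^2-\sum_\sigma\lambda_\sigma x_{\tau\sigma}.$$

This function is strictly concave along a transfer between two coordinates. A local minimizer therefore has at most one positive coordinate. By the KKT conditions, there is a $\sigma\supsetneq\tau$ such that

$$x_{\tau\sigma}=\lambda_\sigma,\qquad x_{\tau\sigma'}=0\ \text{ and }\ \lambda_{\sigma'}\le2\lambda_\sigma\quad\text{for all other }\sigma'\supsetneq\tau. \tag{10}$$

Let $\mathcal X$ be the set of pairs $(q,x)$ satisfying this condition for every nonmaximal $\tau$. It is a finite union of polyhedral cones.

*Step 3: reading off a solution.* Given $(q,x)\in\mathcal X$, start with the cell $\{0\}$ and its branch. Whenever the current cell $\tau$ has some $x_{\tau\sigma}>0$, move to $\sigma$ and take the chosen extension of the current branch. By (10), at the final cell $\tau$ all $\lambda_\sigma$ with $\sigma\supsetneq\tau$ vanish. Also $\lambda_\tau>0$ unless $\tau=\{0\}$. Thus $q\in\operatorname{ri}\tau$. If $s$ is the final branch, put

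$$\zeta(q,x)=s(q)^-\in S(q,M).$$

This map is continuous on $\mathcal X$. Indeed, along a convergent sequence we may assume that the chain of visited cells is constant. The limit point visits an initial segment of this chain, and the later branches extend the one at which it stops.

The map $\zeta$ is linear on each of finitely many polyhedral cones covering $\mathcal X$. Take a complete simplicial fan in which these cones are unions of cones of the fan, and assign the value zero on the remaining rays. This extends $\zeta$ to a continuous piecewise linear map on the whole space.

*Step 4: the program.* A continuous piecewise linear function has a finite max-min representation [18], and hence is a difference of convex piecewise linear functions. Write $\lambda_\sigma=\lambda'_\sigma-\lambda''_\sigma$, with both terms convex, piecewise linear and nonnegative.

Introduce variables $v'_\sigma\ge\lambda'_\sigma(q)$ and $v''_\sigma\ge\lambda''_\sigma(q)$. These are finitely many linear constraints. Let $\Lambda$ be the sum of the new variables and $m$ the number of cells. Replace $\lambda_\sigma$ by $v'_\sigma-v''_\sigma$ in each $E_\tau$, and set

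$$\Phi(x,v)=m\Lambda^2+\sum_\tau E_\tau .$$

Since $E_\tau\ge-\Lambda^2/2$, we have $\Phi\ge0$.

At a local minimizer of $\Phi$, the KKT conditions give $x_{\tau\sigma}\le\Lambda$. The derivative in each $v$-variable is then at least $m\Lambda$. If $\Lambda>0$, all these variables are therefore at their lower bounds. The same is true if $\Lambda=0$, because the bounds are nonnegative. Hence $(q,x)\in\mathcal X$.

By the max-min representation, $\zeta$ is a linear function of $q$, $x$ and finitely many quantities

$$t_j=\ell_j(q,x,t_1,\dots,t_{j-1})^+,$$

where the $\ell_j$ are linear. Treat the $t_j$ as variables subject to $t_j\ge0$ and $t_j\ge\ell_j$. Constrain $z$ to equal that linear function, and minimize

$$\Phi(x,v)+\sum_jt_j(t_j-\ell_j).$$

This program has the form (2). It is feasible and bounded below, so it has an optimal solution by the Frank-Wolfe theorem [2].

For fixed $(q,x)$, the problem in $t$ is program (1) for a unit triangular matrix. Such a matrix is a $\mathbf P$-matrix and hence row sufficient. By [3, Theorem 4], a local minimizer has $t_j=\ell_j^+$ for all $j$. These values depend continuously on $x$ and make the last sum zero. Thus $(x,v)$ is a local minimizer of $\Phi$, and $z=\zeta(q,x)\in S(q,M)$. ■

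## References

1. X. Chen, X. Deng and S.-H. Teng, Settling the complexity of computing two-player Nash equilibria, *Journal of the ACM* 56, Article 14 (2009).
2. R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.
3. R.W. Cottle, J.-S. Pang and V. Venkateswaran, Sufficient matrices and the linear complementarity problem, Technical Report SOL 87-15, Stanford University, 1987; *Linear Algebra and Its Applications* 114/115:231-249 (1989).
4. Y. Eliashberg and N.M. Mishachev, Wrinkling of smooth mappings and its applications I, *Inventiones Mathematicae* 130:345-369 (1997).
5. M. E.-Nagy and L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701 (2026).
6. F. Facchinei and J. Soares, A new merit function for nonlinear complementarity problems and a related algorithm, *SIAM Journal on Optimization* 7:225-247 (1997).
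7. J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, The complexity of gradient descent: CLS = PPAD ∩ PLS, arXiv:2011.01929 (2020).
8. J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, *Proceedings of the 56th ACM Symposium on Theory of Computing*, 2024.
9. A.J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* 49:263-265 (1952).
10. R. Howe and R. Stone, Linear complementarity and the degree of mappings, in *Homotopy Methods and Global Convergence*, Plenum, New York, 1983.
11. C.E. Lemke, Bimatrix equilibrium points and mathematical programming, *Management Science* 11:681-689 (1965).
12. H. Ma, L.A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815 (2026).
13. O.L. Mangasarian, Linear complementarity problems solvable by a single linear program, *Mathematical Programming* 10:263-270 (1976).
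14. O.L. Mangasarian, The linear complementarity problem as a separable bilinear program, *Journal of Global Optimization* 6:153-161 (1995).
15. J.W. Milnor, *Topology from the Differentiable Viewpoint*, University Press of Virginia, Charlottesville, 1965.
16. K.G. Murty, On the number of solutions to the complementarity problem and spanning properties of complementary cones, *Linear Algebra and Its Applications* 5:65-108 (1972).
17. A. Pinkus, Approximation theory of the MLP model in neural networks, *Acta Numerica* 8:143-195 (1999).
18. S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, New York, 2012.
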